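\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BAL}{\textsc{$\mu$-$\nu$-Balance}}
\newcommand{\DKSH}{\textsc{Densest-$k$-Sub-$d$-hypergraph}}
\newcommand{\DKS}{\textsc{Densest-$k$-Subgraph}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\problembox}[3]{\begin{center}\fbox{\parbox{5.7in}{%
{\centering #1\par}\smallskip Input: #2\par\smallskip Find: #3}}\end{center}}

\title{A short proof that balancing spreads of influence\\ is hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of social media often hear only one side of a debate. Becker, Cor\`o, D'Angelo and Gilbert (AAAI'20) studied how to counter this when $\mu$ campaigns spread through a network: place $k$ additional seeds so that as many users as possible hear at least $\nu$ campaigns or none. Their main theorem says that, for $\nu\ge d+1\ge 3$, an approximation algorithm for this problem yields one for the densest $k$-subhypergraph problem in $d$-uniform hypergraphs. We prove this theorem without gadgets. The nodes of our network are the hyperedges, and campaign $i$ passes between hyperedges with the same $i$-th vertex. The analysis consists of one counting inequality and one expectation. It covers all $d\ge2$ at once, improves the exponents of the original theorem, and makes the constant independent of $\mu$ and $\nu$.
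\end{abstract}

\section{Introduction}

When several viewpoints circulate in a social network, each may stay within its own audience. A platform that wants to broaden what its users see can introduce the viewpoints at a few more places and let them spread from there. Garimella et al.~\cite{GGPT} turned this into an optimization problem for two campaigns in the Independent Cascade model of Kempe et al.~\cite{KKT}, and approximated it within a constant factor.

Becker et al.~\cite{BCDG} extended the problem to $\mu$ campaigns and a threshold $\nu$, under the name \BAL. They showed that its nature changes at $\nu=3$ in the \emph{heterogeneous} setting, where each campaign has its own propagation probabilities. Their main theorem~\cite[Theorem~5]{BCDG} reduces \DKSH{} to \BAL{} whenever $\nu\ge d+1\ge3$. All of their inapproximability results come from this reduction.

\paragraph{Our Contribution.}
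We give a simpler, self-contained proof of that theorem, with better parameters (Theorem~\ref{thm:main}).

The network of~\cite{BCDG} has a node for each of the $n$ vertices of the hypergraph. For each hyperedge it also has $d!\binom{\mu-\nu+d}{d}$ paths of $n+1$ nodes, one for every ordered choice of $d$ initially unseeded campaigns. The paths are long so that they outweigh the vertex nodes, which also contribute to the objective. Accordingly, the analysis splits the objective in two, moves all seeds off the paths, and shows that the path part dominates in both optimal and approximate solutions. An auxiliary multicolored problem then links the two optima.

Two changes make these steps unnecessary. First, we have no vertex nodes. A vertex $v$ is selected by seeding campaign $i$ at any hyperedge whose $i$-th vertex is $v$, so the objective counts hyperedges and nothing else. Second, we do not treat the campaigns symmetrically. Only $d$ of them spread, and a surplus campaign seeded at a hyperedge pays for one vertex of that hyperedge. As a result, \emph{every} solution can be decoded as it stands and without loss: the union of the hyperedges it balances has at most $k$ vertices.

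\paragraph{Related work.}
The only earlier proof that we know is the one of Becker et al. We keep their starting problem and two of their ideas: seeding $\nu-d$ campaigns at every node, and assigning campaigns to an optimal vertex set at random. The latter is a classical averaging argument, see Erd\H{o}s and Kleitman~\cite{EK}. Viewing the edges of a graph as elements to be covered by its vertices is also standard. Ashley et al.~\cite{ABBCDK} use this view to relate \DKS{} to the 2-coverage problem, and D'Angelo et al.~\cite{DOS} use it for maximum coverage with pairs. What we add is a way to realize it by cascades among the hyperedges alone, together with the count that handles the surplus campaigns. For background on \DKSH, see Chlamt\'a\v{c} et al.~\cite{CDKKR}.

\section{Preliminaries}

\subsection{Independent Cascade model}

Write $[m]=\{1,\dots,m\}$. A campaign spreads in a directed graph $\overline G=(\overline V,\overline A)$ according to a function $p:\overline A\to[0,1]$. Each arc $a$ is \emph{live} with probability $p(a)$, independently of the others. The campaign \emph{reaches} its seeds and all nodes to which a path of live arcs leads from a seed~\cite{KKT}. We only need \emph{deterministic} instances, in which all probabilities are $0$ or $1$.

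\subsection{The \texorpdfstring{\BAL}{Balance} problem}

Fix constants $\mu\ge\nu\ge2$. Call a node \emph{balanced} if the number of campaigns reaching it is zero or at least $\nu$.

\problembox{\BAL}
{A directed graph $(\overline V,\overline A)$, a budget $k$, and, for each campaign $i\in[\mu]$, probabilities $p_i$ and initial seeds $I_i\subseteq\overline V$.}
{Node sets $\SSS=(S_i)_{i\in[\mu]}$ with $\sum_i|S_i|\le k$ maximizing $\Phi(\SSS)$, the expected number of balanced nodes when campaign $i$ spreads from $I_i\cup S_i$ according to $p_i$.}

As in~\cite{BCDG}, instances with $N=|\overline V|$ nodes are required to satisfy $N\ge\mu$ and $\nu\le k\le\nu N$. An \emph{$\alpha$-approximation algorithm} runs in polynomial time and returns a feasible solution of value at least $\alpha$ times the optimum.

\section{Hardness of Approximation for the Heterogeneous Case}

Throughout, $d\ge2$ and $\mu\ge\nu\ge d+1$ are constants. We reduce from the following problem, whose case $d=2$ is \DKS.

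\problembox{\DKSH}
{A hypergraph $G=(V,E)$ whose hyperedges are distinct $d$-element subsets of $V$, and an integer $k\ge d$.}
{A set $U$ of at most $k$ vertices maximizing $|E(U)|$, where $E(U)=\{e\in E:e\subseteq U\}$.}

Denote the optimum by $\OPT(G,k)$. In the transform below and in Lemma~\ref{lem:main} we also allow repeated hyperedges, with copies counted as different elements of $E$. Order $V$ arbitrarily and write $e_1<\dots<e_d$ for the vertices of a hyperedge $e$. The deterministic \BAL{} instance $\tau(G,k)$ is as follows.

\begin{itemize}
\item The graph is the complete directed graph on the node set $E$.
\item We set $p_i(e,f)=1$ if $i\le d$ and $e_i=f_i$, and $p_i(e,f)=0$ otherwise.
\item We set $I_i=E$ if $d<i\le\nu$, and $I_i=\emptyset$ otherwise.
\item The budget is $k$.
\end{itemize}

For $d=2$, one can picture the nodes as the ones above the diagonal of the adjacency matrix of $G$. Campaign~1 then spreads along rows and campaign~2 along columns.

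Consider any solution $\SSS$. Having the same $i$-th vertex is an equivalence relation, so
\begin{equation}\label{eq:reach}
\text{campaign $i\le d$ reaches $f$}\iff e_i=f_i\text{ for some }e\in S_i.
\end{equation}
Campaigns $d+1,\dots,\nu$ reach every node, and a surplus campaign $j>\nu$ reaches exactly $S_j$. Let $x(f)$ be the number of campaigns $i\le d$ that miss $f$, and let $y(f)$ be the number of indices $j>\nu$ with $f\in S_j$. Then exactly $\nu-x(f)+y(f)$ campaigns reach $f$. This number is at least $\nu-d\ge1$, and hence
\begin{equation}\label{eq:balanced}
f\text{ is balanced}\iff x(f)\le y(f).
\end{equation}

The next lemma translates solutions in both directions.

\begin{lemma}\label{lem:main}
The instance $\tau(G,k)$ has the following properties.
\begin{enumerate}
\item[(1)] For every feasible $\SSS$, the union $U$ of the balanced hyperedges satisfies $|U|\le k$ and $|E(U)|\ge\Phi(\SSS)$.
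\item[(2)] Some feasible $\SSS$ satisfies $\Phi(\SSS)\ge d^{-d}\,\OPT(G,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each of the $\Phi(\SSS)$ balanced hyperedges is contained in $U$, so $|E(U)|\ge\Phi(\SSS)$. To bound $|U|$, let $T=\{e_i:i\in[d],\ e\in S_i\}$. If $f_i\notin T$, then campaign $i$ misses $f$ by~\eqref{eq:reach}. Thus every balanced $f$ has $|f\setminus T|\le x(f)\le y(f)$ by~\eqref{eq:balanced}, and
\[
|U|\;\le\;|T|+\sum_{f\in E}y(f)\;\le\;\sum_{i\le d}|S_i|+\sum_{j>\nu}|S_j|\;\le\;k.
\]

(2) Let $U^*$ be an optimal vertex set, and give its vertices independent uniform colors from $[d]$. For each $v\in U^*$, say of color $i$, put into $S_i$ one hyperedge whose $i$-th vertex is $v$, if there is one. This uses at most $k$ seeds. For $f\in E(U^*)$, with probability $d^{-d}$ the vertex $f_i$ has color $i$ for all $i\in[d]$. In that event $x(f)=0$ by~\eqref{eq:reach}, so $f$ is balanced. The expectation of $\Phi(\SSS)$ is therefore at least $d^{-d}|E(U^*)|$, and some coloring achieves at least this value.
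\end{proof}

The theorem now only requires us to compare the sizes of the two instances.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\mu\ge\nu\ge d+1$, and let $g:\{2,3,\dots\}\to[0,\infty)$ be non-increasing. Suppose that deterministic \BAL{} on $N$ nodes has an $N^{-g(N)}$-approximation algorithm. Then \DKSH{} on $n$ vertices has an approximation algorithm with ratio
\[
d^{-d}\,n^{-(d+1)g(n)}.
\]
\end{theorem}

\begin{proof}
The problem is trivial if $E=\emptyset$ or $k\ge n$, and exhaustive search solves it in polynomial time if $k<\mu$. So assume $E\ne\emptyset$ and $\mu\le k<n$.

Let $G'$ be $G$ with each hyperedge repeated $n$ times. This multiplies the value of every vertex set by $n$. The instance $\tau(G',k)$ has $N=n|E|$ nodes, so $n\le N\le n^{d+1}$. In particular, it meets the requirements on $N$ and $k$ and can be built in polynomial time. Run the given algorithm on it to obtain $\SSS$, and output the union $U$ of the balanced hyperedges. By Lemma~\ref{lem:main} for $G'$, we have $|U|\le k$ and
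\[
n\,|E(U)|\;\ge\;\Phi(\SSS)\;\ge\;N^{-g(N)}\,d^{-d}\,n\,\OPT(G,k).
\]
Finally, $N^{-g(N)}\ge N^{-g(n)}\ge n^{-(d+1)g(n)}$.
\end{proof}

The repetition is only there to ensure $N\ge n$. The reduction is deterministic and calls the given algorithm once, so it also preserves the success probability of a randomized algorithm.

\paragraph{Comparison with the Original Statement.}
Put $c=\big(2d^d\binom{\mu-\nu+d}{d}\big)^{-1}$, which is the constant written $p/(2\lambda)$ in~\cite[Theorem~5]{BCDG}. That theorem has two cases. For $d=2$ and non-increasing $g=o(1)$, it gives the ratio $c\,n^{-6g(n)}$. For $d\ge3$ and constant $g=\epsilon$, it gives $c\,n^{-(d+4)\epsilon}$. Theorem~\ref{thm:main} implies both, since $d^{-d}>c$ and the factors $6$ and $d+4$ in the exponents are replaced by $3$ and $d+1$.

\paragraph{Consequences.}
The proof above uses no outside result. To obtain conditional lower bounds for \BAL, one combines it, as in~\cite{BCDG}, with lower bounds for the starting problem. Logarithms are to base~2. The \emph{$\gamma$-gap problem} is to distinguish $n$-vertex graphs containing a $k$-clique from those in which any $k$ vertices span at most $\gamma(n)\binom k2$ edges. It is solved by any approximation algorithm for \DKS{} whose ratio exceeds $\gamma(n)$ for all large $n$.

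\begin{itemize}
\item Suppose that \DKSH{} has no $n^{-\epsilon}$-approximation algorithm for some $\epsilon>0$. This is the premise that Becker et al.\ take from Applebaum~\cite{App}, where it rests on the one-wayness of random local functions. Then \BAL{} with $\nu\ge d+1$ has no $N^{-\epsilon/(d+2)}$-approximation algorithm, because $d^{-d}n^{-(d+1)\epsilon/(d+2)}\ge n^{-\epsilon}$ for large $n$.

\item Manurangsi~\cite{Man17} showed that, under the Gap Exponential Time Hypothesis (Gap-ETH), the $n^{-h(n)}$-gap problem has no polynomial-time algorithm for any $h=o(1)$. Under the same hypothesis, \BAL{} with $\nu\ge3$ then has no $N^{-g(N)}$-approximation algorithm for any $g=o(1)$. Indeed, replace $g(n)$ by $\sup_{m\ge n}g(m)$, apply Theorem~\ref{thm:main} with $d=2$, and take $h(n)=3g(n)+3/\log n$. This recovers the implication stated in~\cite{BCDG}. However, the $2^{o(n)}$-time algorithms for 3-SAT announced in October 2026~\cite{Ope,Cla} refute its hypothesis. Theorem~\ref{thm:main} is unconditional and is not affected.

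\item The revised paper of Manurangsi~\cite[Theorem~1]{Man26} assumes only Almost-ETH: for no $\delta>0$ can 3-SAT on $n$ variables be solved in time $O(2^{n^{1-\delta}})$. It concludes that the $2^{-(\log n)^{1-\epsilon}}$-gap problem has no polynomial-time algorithm for any $\epsilon\in(0,1)$. Under Almost-ETH, therefore, \BAL{} with $\nu\ge3$ has no $2^{-(\log N)^{1-\epsilon}}$-approximation algorithm for any $\epsilon\in(0,1)$. Indeed, Theorem~\ref{thm:main} with $d=2$ and $g(n)=(\log n)^{-\epsilon}$ would give the ratio $2^{-2-3(\log n)^{1-\epsilon}}$, which exceeds $2^{-(\log n)^{1-\epsilon/2}}$ for large $n$.
\end{itemize}

\section{Conclusion and Future Works}

The hardness of \BAL{} already shows on networks where the live arcs of each campaign form disjoint cliques. On the networks built here, placing seeds amounts to choosing vertices of a hypergraph, and balancing a node amounts to covering a hyperedge. The construction uses neither random propagation nor the direction of arcs. It would be interesting to know whether either feature makes \BAL{} harder to approximate than the densest subhypergraph problem.

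\end{document}
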